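# Corners and the Minimaxity of Truncated Haar Priors in Normal Prediction with Unknown Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a normal mean lies in a convex set and the variance is known, truncating the flat prior to that set never increases the Kullback-Leibler risk of the Bayes predictive density. We show that this predictive form of Hartigan's theorem fails when a common variance is unknown. Once the residual degrees of freedom exceed a threshold depending only on the dimension, the truncated right Haar prior is not minimax on any convex set with a corner. For simply ordered means, the relative excess risk stays positive as the number of means grows.

On the positive side, the truncated prior is minimax for half-spaces at every sample size $n\ge2$. In sufficiently large samples it dominates the best equivariant density for sets satisfying a roundness condition, including intervals and ellipsoids. Hence, in large samples, it is minimax on a polyhedron if and only if the polyhedron is a half-space or a slab. Finally, again in large samples, giving a weight of order $1/n$ to the best equivariant density restores dominance for every convex set with interior points. The dominance results hold at all parameter values and for any number of future observations.

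*AMS 2000 subject classifications:* 62C20, 62F15, 62F30, 52A20.

*Key words and phrases:* Bayes estimators, convex constraint, dominance, Kullback-Leibler loss, minimaxity, order restriction, predictive density, right Haar prior, unknown variance.

## 1 Introduction

### 1.1 Preamble

Let
$$X_1,\dots,X_N\ \text{be i.i.d. } \mathcal N_p(\mu,\sigma^2I),\qquad \mu\in C,\quad \sigma>0, \tag{1.1}$$
where $N=n+m$, $n\ge2$ and $m\ge1$. Throughout, $C\ne\mathbb R^p$ is closed and convex with nonempty interior. We observe $X=(X_1,\dots,X_n)$ and estimate the density $q_{\mu,\sigma}$ of $Y=(X_{n+1},\dots,X_N)$, with risk
$$R_{KL}(\mu,\sigma;\hat q)=E\log\frac{q_{\mu,\sigma}(Y)}{\hat q(Y|X)} .$$

The best equivariant predictive density $\hat q^{BI}$ is generalized Bayes for the right Haar prior $d\mu\,d\sigma/\sigma$. Its constant risk $R_0$ is the unrestricted minimax risk (Liang and Barron, 2004). It is also the minimax risk under (1.1), since the dilations of $C$ about an interior point increase to $\mathbb R^p$ (Marchand and Strawderman, 2012). The usual Bayesian way to use the constraint is to take the prior $1_C(\mu)\,d\mu\,d\sigma/\sigma$. Call its predictive density $\hat q^U$ and put
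$$\Delta(\mu,\sigma)=R_0-R_{KL}(\mu,\sigma;\hat q^U).$$
Thus $\hat q^U$ is minimax exactly when $\Delta\ge0$ on $C\times(0,\infty)$.

Kubokawa, Marchand, Strawderman and Turcotte (2013) asked whether $\hat q^{BI}$ stays minimax under a constraint, and whether $\hat q^U$ improves on it. They answered the first question for many location-scale problems, but the second only for a single location or a single scale parameter. They also pointed out that the normal theory with known variance does not cover an unknown variance. For model (1.1) we ask:

**(I)** For which sets does $\hat q^U$ fail to be minimax, and by how much?

**(II)** For which sets does $\hat q^U$ dominate $\hat q^{BI}$?

**(III)** Can a small change to $\hat q^U$ give dominance for all convex sets?

### 1.2 Outline of Paper

Section 2 writes $\Delta$ as the increment of one functional. It separates the effect of learning the mean from that of learning the variance, and bounds each uniformly over convex sets.

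Section 3 treats (I). At the apex of a cone the first effect vanishes. The leading term of the second is a Gaussian average of the second elementary symmetric function of a Hessian, and log-concavity fixes its sign. As a result, every corner destroys minimaxity once $p(n-1)$ passes a threshold (Theorem 3.1). For polyhedra the threshold is an absolute constant. For simply ordered means with $n=2$ and $m=1$, the excess risk at the apex tends to about 29% of $R_0$ as $p\to\infty$ (Theorem 3.2). Under the univariate constraint $\mu\ge a_0$, $\sigma\ge b_0>0$, minimaxity fails for all $n\ge2$ and $m\ge1$ (Theorem 3.3).

Section 4 treats (II) and (III). We prove minimaxity for half-spaces for all $n\ge2$, and dominance for rounded sets for large $n$ (Theorem 4.1). This classifies polyhedra and cones completely for large $n$ (Corollary 4.1). Theorem 4.2 answers (III) affirmatively for large $n$.

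### 1.3 Brief review of previous findings

With known variance, Hartigan (2004) proved that the posterior mean for the flat prior on a convex set has quadratic risk no larger than that of the sample mean. The predictive risk is then an integral of quadratic risks (George, Liang and Xu, 2006; Brown, George and Xu, 2008). Fourdrinier, Marchand, Righi and Strawderman (2011) used this to obtain the predictive analogue for every convex set. At the apex of a cone, the two risks are equal. Marchand and Sadeghkhani (2017) obtained related results for a constrained difference of two means.

With unknown variance, Kato (2009), Boisbunon and Maruyama (2014), and Fourdrinier, Marchand and Strawderman (2018) improved on $\hat q^{BI}$ using shrinkage priors. We know of no earlier work deciding the minimaxity of $\hat q^U$ for the sets treated here.

We borrow two devices from Kubokawa et al. (2013). One is the comparison of logarithms of posterior probabilities in their Example 3.1. The other is the use of mixtures in their Lemma 3.2.

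## 2 The risk difference and uniform estimates

### 2.1 A representation

Let $\mathcal K$ be the class of closed convex subsets of $\mathbb R^d$ that contain $0$ and have nonempty interior. Usually $d=p$. Consider the Student density
$$t(y)=c_\varepsilon v^{-d/2}\big(1+\varepsilon|y-z|^2/v\big)^{-(1/\varepsilon+d)/2},$$
interpreted as the $\mathcal N_d(z,vI)$ density when $\varepsilon=0$. For $K\in\mathcal K$ put
$$\Pi(K)=\Pi(K|\varepsilon,z,v)=\int_Kt(y)\,dy,\qquad \Lambda(\varepsilon,K)=E\log\Pi(K|\varepsilon,Z,V),$$
where $Z\sim\mathcal N_d(0,I)$ and $V\sim\varepsilon\chi^2_{1/\varepsilon}$ are independent. Write $M_K$ for expectation under the density $t1_K/\Pi(K)$. Set $\nu_n=p(n-1)$ and $\varepsilon_n=1/\nu_n$.

**Proposition 2.1** *Let $\Pi_j$ be the posterior probability of $C$ given $X_1,\dots,X_j$ under the untruncated prior. Then $\hat q^U/\hat q^{BI}=\Pi_N/\Pi_n$, and*
$$\Delta(\mu,\sigma)=\Lambda\Big(\varepsilon_N,\frac{\sqrt N(C-\mu)}\sigma\Big)-\Lambda\Big(\varepsilon_n,\frac{\sqrt n(C-\mu)}\sigma\Big). \tag{2.1}$$

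**Proof.** Truncation multiplies the marginal density of the first $j$ observations by $\Pi_j$, which gives the ratio. Let $S^2=\sum_{i\le n}|X_i-\bar X|^2$. The posterior density of the mean at $\mu'$ is proportional to $(S^2+n|\mu'-\bar X|^2)^{-np/2}$. In the variable $y=\sqrt n(\mu'-\mu)/\sigma$, this is $t$ with $\varepsilon=\varepsilon_n$, $z=\sqrt n(\bar X-\mu)/\sigma$ and $v=S^2/(\nu_n\sigma^2)$. ■

If $H$ is a half-space with $0\in\partial H$, then $\Pi(H|\varepsilon,Z,V)$ is a Student distribution function evaluated at a variable with that distribution. Therefore
$$\Lambda(\varepsilon,H)=-1\quad\text{for all }\varepsilon. \tag{2.2}$$

Below, $A$ and $c$ are positive constants that depend only on $d$ and may change from line to line. The letter $P$ denotes a bound of the form $A(1+|z|+v+1/v)^A$. We take $\varepsilon\le\varepsilon_0(d)$, small enough that the finitely many such bounds we use have uniformly bounded second moments at $(Z,V)$. The closed ball of radius $r$ about $0$ is $B_r$, and $\Phi$ is the standard normal distribution function.

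### 2.2 The effect of learning the variance

**Lemma 2.1** *Fix $j\ge1$, and allow the constants and $\varepsilon_0$ to depend on $j$.*

(i) *For all $K\in\mathcal K$, $M_K|y|^j\le A(\sqrt v+|z|)^j$.*

(ii) *For every half-space $H\in\mathcal K$ and every $y\in H$, $t(y)/\Pi(H)\le P\,(1+|y|)^{-j}$.*

**Proof.** (i) By scaling, let $v=1$. Given the direction $e$ of $y$, its length $\rho$ has a density $f$ proportional to $\rho^{d-1}t(\rho e)$ on an interval starting at $0$. For $\rho\ge2|z|$,
$$-\rho\,\partial_\rho\log t(\rho e)\ge\frac{\rho^2}{2+8\varepsilon\rho^2}.$$
This is at least $d+j+1$ when $\rho\ge\rho_0=A(1+|z|)$ and $\varepsilon$ is small. Hence $\rho^{j+2}f(\rho)$ is nonincreasing beyond $\rho_0$. Comparison with a Pareto law bounds the $j$th moment by $(j+1)\rho_0^j$.

(ii) On the ball about $y$ of radius $r=\min(v,1)/(1+|y|+|z|)$, the function $\log t$ varies by at most $A$. At least half of this ball lies in $H$. So $t(y)/\Pi(H)$ is at most $Ar^{-d}$ times the $M_H$-probability of the ball. Now apply Markov's inequality and (i) with exponent $j+d$. ■

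Write $\Lambda'=\partial_\varepsilon\Lambda$, and for $K\subset H$ put
$$D(K,H)=\int_{H\setminus K}(1+|y|)^{-d-1}dy .$$

**Lemma 2.2** *For $K\in\mathcal K$, the derivative $\Lambda'(\varepsilon,K)$ extends continuously to $\varepsilon=0$, and*
$$|\Lambda'(\varepsilon,K)|\le A,\qquad \Lambda'(0,K)=E\big[(\partial_\varepsilon+\partial_v^2)\log\Pi(K|0,Z,1)\big]. \tag{2.3}$$
*If $H\supset K$ is a half-space and $\delta(\varepsilon)=\Lambda'(\varepsilon,K)-\Lambda'(\varepsilon,H)$, then*
$$|\delta(\varepsilon)|\le A\,D(K,H),\qquad|\delta(\varepsilon)-\delta(0)|\le A\sqrt\varepsilon\,D(K,H). \tag{2.4}$$

**Proof.** Let $f$ and its first two derivatives grow at most polynomially in $v+1/v$. Write $V=G_k/k$, where $k=1/(2\varepsilon)$ and $G$ is the gamma process. Its Lévy density is $e^{-w}/w$, so
$$\frac d{dk}Ef(V)=E\int_0^\infty\{f(V+w/k)-f(V)\}\frac{e^{-w}}w\,dw-\frac1kE[Vf'(V)].$$
Taylor's formula and the identity $E[(V-1)f'(V)]=E[Vf''(V)]/k$ turn this into
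$$\frac d{d\varepsilon}Ef(V)=2E[Vf''(V)]-Ef''(V+2\varepsilon T). \tag{2.5}$$
Here $T$ is independent of $V$ and is the product of independent $\mathrm{Beta}(1,2)$ and $\mathrm{Gamma}(2,1)$ variables.

By Stirling's series, $\log c_\varepsilon$ is smooth up to $\varepsilon=0$. Also, $\varepsilon^{-1}\log(1+\varepsilon r)=\int_0^r(1+\varepsilon w)^{-1}dw$. Hence the derivatives of $\log t$ in $(\varepsilon,v)$ of orders one to three are bounded by $P(1+|y|)^A$. The corresponding derivatives of $\log\Pi(K)$ are polynomials in $M_K$-expectations of products of these functions. By Lemma 2.1(i) they are bounded by $P$, uniformly in $K$. Formula (2.5) now gives (2.3).

If $|f(y)|\le P(1+|y|)^A$, then Lemma 2.1 yields
$$|M_Kf-M_Hf|\le|M_Kf|\,M_H1_{H\setminus K}+M_H\big(|f|1_{H\setminus K}\big)\le P\,D(K,H).$$
So the derivatives of orders one to three of $\log\Pi(K)-\log\Pi(H)$ are bounded by $P\,D(K,H)$. With (2.5), this proves the first part of (2.4). The second follows from the mean value theorem and $E(V-1)^2=2\varepsilon$. ■

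Put $L=8\sqrt d$. We shall use the following bound twice. If $H=\{y_1\ge-a\}$ with $0\le a\le L$, then
$$H\setminus K\subset\{0\le y_1+a\le\beta|y|\}\quad\Longrightarrow\quad D(K,H)\le A\beta. \tag{2.6}$$
Indeed, for $\beta\le1/2$ the section of this set over $y'=(y_2,\dots,y_d)$ has length at most $2\beta(|y'|+L)$. For larger $\beta$ the bound is trivial.

### 2.3 The effect of learning the mean

For $K\in\mathcal K$, the sets $\lambda K$ increase with $\lambda$. Hence $\Lambda(\varepsilon,\lambda K)$ is nondecreasing in $\lambda$, and the volume fraction
$$\Theta_K(r)=\frac{\operatorname{vol}(K\cap B_r)}{\operatorname{vol}B_r}$$
is nonincreasing in $r$. The latter fact implies
$$\int_K(1+|y|)^{-d-1}dy\le A\operatorname{vol}(K\cap B_1). \tag{2.7}$$

We have $\lambda\partial_\lambda\log\Pi(\lambda K)=d+M_{\lambda K}\langle y,\nabla\log t\rangle$, which is bounded by $P$. So $\Lambda(\varepsilon,\lambda K)$ is continuously differentiable in $(\varepsilon,\lambda)$. By the divergence theorem,
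$$\Gamma(\varepsilon,K):=\partial_\lambda\Lambda(\varepsilon,\lambda K)\big|_{\lambda=1}=E\Big[\frac1{\Pi(K)}\int_{\partial K}h\,t\,dS\Big],$$
where $h(y)$ is the distance from $0$ to the supporting hyperplane at $y$.

**Lemma 2.3** *If $K\in\mathcal K$ and $a=\operatorname{dist}(0,\partial K)\le L$, then*
$$\Gamma(\varepsilon,K)\ge c\Big\{a+1-\frac{\Theta_K(2L)}{\Theta_K(L/2)}\Big\}.$$

**Proof.** Restrict the expectation to $|Z|\le1$ and $1/2\le V\le2$. On this event $t\ge c$ on $B_{2L}$, and $t\le A(1+|y|)^{-d-1}$ everywhere. By (2.7),
$$\Gamma(\varepsilon,K)\ge\frac{c\,I}{\operatorname{vol}(K\cap B_{L/2})},\qquad I=\int_{\partial K\cap B_{2L}}h\,dS=\int_{\rho(e)\le2L}\rho(e)^d\,de,$$
where $\rho$ is the radial function of $K$. Polar coordinates give
$$\operatorname{vol}(K\cap B_{L/2})-4^{-d}\operatorname{vol}(K\cap B_{2L})\le I/d,$$
which accounts for the term involving $\Theta_K$.

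For the term $a$, rotate so that $K\subset\{y_1\ge-a\}$. A ray in direction $-e_1$ starting in $K\cap B_{L/2}$ leaves $K$ inside $B_{2L}$. Thus $\partial K\cap B_{2L}$ has area at least $\operatorname{vol}(K\cap B_{L/2})/L$. Since $h\ge a$, the lemma follows. ■

### 2.4 Distant parts of the constraint

The bounds of Lemma 2.2 are too crude for boundary points many standard errors away from $\mu$. For these we have an exact inequality. Take $\mu=0$ and $\sigma=1$, and for real $n\ge2$ put
$$F(n,C)=\Lambda(\varepsilon_n,\sqrt n\,C).$$

**Lemma 2.4** *Let $0\in C\subset C_1\subset\mathbb R^p$ be closed convex sets with nonempty interior, and let $n_1\ge18$. Suppose that $n_1|y|^2\ge64p$ on $C_1\setminus C$. Then $F(n,C)-F(n,C_1)$ is nondecreasing for $n\ge n_1$, and strictly increasing if $C\ne C_1$.*

**Proof.** Put $x=\bar X$, $s^2=S^2/n$ and $Q_y=s^2+|x-y|^2$. The density of $(x,s^2)$ is
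$$f_n=\frac{(n/2)^{np/2}}{\pi^{p/2}\,\Gamma(\nu_n/2)}(s^2)^{\nu_n/2-1}e^{-nQ_0/2}.$$
For $y\in C_1\setminus C$, let $C_y=\{w\in C_1:\operatorname{dist}(w,C)\le\operatorname{dist}(y,C)\}$. This set is convex and contains $0$ and $y$. Integrating the logarithmic derivative of the posterior mass along these sets gives
$$F(n,C_1)-F(n,C)=\int_{C_1\setminus C}\iint\frac{f_n\,Q_y^{-np/2}}{\int_{C_y}Q_w^{-np/2}dw}\,dx\,ds^2\,dy. \tag{2.8}$$
We show that the integrand is strictly decreasing in $n$.

Let $u=Q_0/p$. Since the digamma function at $r$ is at least $\log r-1/r$,
$$\frac2p\,\partial_n\log f_n\le\frac3{n-1}+\log\frac{s^2}{Q_0}-(u-1-\log u). \tag{2.9}$$

Next, let $M$ denote expectation under the density proportional to $Q_w^{-np/2}$ on $C_y$, and let $Q_*=\min_{w\in C_y}Q_w$. We claim that
$$M\log Q_w\le\log Q_*+\frac2{n-1}. \tag{2.10}$$
This is an entropy bound of the kind given by Bobkov and Madiman (2011). To prove it, note that $\Psi=(Q_w/Q_*)^{1/2}$ is convex in $w$. So if $G(r)=\operatorname{vol}\{w\in C_y:\Psi\le1+r\}$, then $G(r)/r^p$ is nonincreasing. With $k=np$,
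$$\int_{C_y}\Psi^{-k}dw=k\int_0^\infty G(r)(1+r)^{-k-1}dr.$$
Differentiate the logarithm in $k$, and compare $G(r)$ with $r^p$ by monotone likelihood ratio. This gives $M\log\Psi\le\sum_{j=1}^p(k-j)^{-1}\le1/(n-1)$, which is (2.10).

Now $Q_*\le\min(Q_0,Q_y)$. By (2.9) and (2.10), $2/p$ times the logarithmic derivative of the integrand in (2.8) is at most
$$\frac5{n-1}-\log\frac{\max(Q_0,Q_y)}{s^2}-(u-1-\log u).$$
If $u\ge2$, this is negative because $1-\log2>5/17$. If $u<2$, then $s^2<2p$ and $\max(|x|,|x-y|)\ge|y|/2$. The first logarithm is then at least $\log(1+8/n)$, which exceeds $5/(n-1)$. ■

Taking $C_1=\mathbb R^p$ shows that, for every $C$ and $m$,
$$n\ge18\ \text{ and }\ \operatorname{dist}(\mu,\partial C)\ge8\sigma\sqrt{p/n}\quad\Longrightarrow\quad\Delta(\mu,\sigma)>0. \tag{2.11}$$

## 3 Non-minimaxity of $\hat q^U$

### 3.1 Sets with a corner

Let $K\in\mathcal K$ be a cone with apex $0$, other than $\mathbb R^d$. Define
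$$g(z)=\Pi(K|0,z,1),\qquad u=\log g,\qquad J=-\nabla^2u,$$
$$\kappa(K)=E\big[(\operatorname{tr}J(Z))^2-\operatorname{tr}(J(Z)^2)\big].$$
A convolution of log-concave functions is log-concave (Prékopa, 1973), so $J$ is positive semidefinite. The integrand of $\kappa$ is twice the sum of the principal $2\times2$ minors of $J$, and is therefore nonnegative.

Let $\beta(K)$ be the diameter of the set of inner unit normals of $K$ at $0$. It vanishes only when $K$ is a half-space.

**Lemma 3.1** *For every such cone, $\Lambda'(0,K)=\kappa(K)/4$.*

**Proof.** Write $\mathcal D=\langle z,\nabla\rangle$, and let $\mathcal L$ be the Laplacian. Since $K$ is a cone, $\Pi(K|\varepsilon,z,v)=Eg(z\sqrt{V/v})$. By (2.3) and (2.5),
$$4\Lambda'(0,K)=E\Big[\frac{\mathcal D^2g-2\mathcal Dg}g+\mathcal D^2u+2\mathcal Du\Big]=E\big[2\mathcal D^2u+(\mathcal Du)^2\big]. \tag{3.1}$$
The function $g(z/\sqrt v)$ solves the heat equation, and so
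$$\mathcal Lu+|\nabla u|^2+\mathcal Du=0. \tag{3.2}$$

All derivatives of $u$ grow at most polynomially, by Lemma 2.1, so Gaussian integration by parts is justified. In particular $E\mathcal Df=E\mathcal Lf$. Applied to (3.2), this gives $2E\mathcal Lu=-E|\nabla u|^2$. It also gives $E\mathcal D^2u=E[\mathcal D\mathcal Lu+2\mathcal Lu]$. Applying $\mathcal D$ to (3.2) and combining these facts, we get
$$2E\mathcal D^2u=-E\big[\mathcal D|\nabla u|^2+|\nabla u|^2\big].$$
Two further integrations by parts give
$$2E\big[\mathcal Du\,(\mathcal Du-\mathcal Lu)\big]=E\big[\mathcal D|\nabla u|^2+2|\nabla u|^2\big],$$
$$E(\mathcal Du-\mathcal Lu)^2=E\big[|\nabla u|^2+\operatorname{tr}(J^2)\big].$$
By the first two of these three identities, (3.1) equals $E[|\nabla u|^2-(\mathcal Du)^2+2\mathcal Du\,\mathcal Lu]$. By the third, this is $E[(\mathcal Lu)^2-\operatorname{tr}(J^2)]$. ■

The next bound must hold both for very thin cones and for cones close to a half-space.

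**Lemma 3.2** *For every such cone, $\kappa(K)\ge c\,\beta(K)$.*

**Proof.** Let $\beta=\beta(K)>0$, and choose inner unit normals $e_+,e_-$ at distance $\beta$. They are not antipodal, because $K$ has interior points. Choose coordinates so that
$$e_\pm=(1-\beta^2/4)^{1/2}e_1\mp(\beta/2)e_2 .$$
It suffices to show that $J_{11}J_{22}-J_{12}^2$ has integral at least $c\beta$ over a ball whose radius depends only on $d$. We distinguish two cases, with $\beta_0(d)$ small.

**[1] Case of $\beta\le\beta_0$.** All the inner unit normals lie within $2\beta$ of $e_1$. Thus $K\subset H=\{y_1\ge0\}$ and $H\setminus K\subset\{0\le y_1\le2\beta|y|\}$. On each fixed ball, $u$ and its first two derivatives therefore differ from those of $\log\Phi(z_1)$ by $O(\beta)$.

For $|z|\le1$ and $r>2$, the inclusions $K\subset\{\langle y,e_\pm\rangle\ge0\}$ give
$$u(z\pm re_2)\le\log\Phi\big(z_1-(r/2-1)\beta\big).$$
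Meanwhile $u(z)\ge\log\Phi(z_1)-A\beta$, with $A$ independent of $r$. Since $(\log\Phi)'$ is bounded away from zero on $(-\infty,1]$, we can fix $r=r(d)$ so that
$$\int_{-r}^r(r-|s|)J_{22}(z+se_2)\,ds=2u(z)-u(z+re_2)-u(z-re_2)\ge\beta .$$
Hence $\int_{B_{r+1}}J_{22}\ge c\beta$. On this ball, $J_{11}\ge c$ and $|J_{12}|\le A\beta$ when $\beta_0$ is small. The required integral is at least $c\beta-A\beta^2$, which suffices after decreasing $\beta_0$.

**[2] Case of $\beta>\beta_0$.** Let $W$ be a standard normal vector conditioned to lie in $K$. Then $|W|\sim\chi_d$ and
$$g(z)=g(0)\,e^{-|z|^2/2}\,Ee^{\langle z,W\rangle}. \tag{3.3}$$
Let $x$ lie in the planar sector generated by $-e_+$ and $-e_-$. Let $w$ be orthogonal to its plane, with $|w|\le1$. Then $\langle x+w,W\rangle\le|W|$. This bound and Jensen's inequality give
$$\big|u(x+w)-u(0)+|x|^2/2\big|\le A(1+|x|).$$

The sector contains a disc of any radius $r$, with centre $x_0$ satisfying $|x_0|\le Ar$. Fix $r=r(d)$ large. For each $\xi$ in the plane with $|\xi-x_0|\le r/2$, the function $u(x+w)+\langle\xi,x\rangle$ differs from $-|x-\xi|^2/2$ on the disc by a constant plus $O(r)$. Its maximum over the disc is therefore attained in the interior.

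So the image of the disc under the planar gradient of $u(\cdot+w)$ has area at least $\pi r^2/4$. By the area formula, the integral of $J_{11}J_{22}-J_{12}^2$ over the disc is at least as large. Integrating over $w$ completes the proof. ■

Call $\mu_0\in\partial C$ a *corner of order* $k\ge2$ if the normals of $C$ at $\mu_0$ span a $k$-dimensional space. After a rotation, the tangent cone at $\mu_0$ is then $K\times\mathbb R^{p-k}$, with $K\subset\mathbb R^k$.

**Theorem 3.1** *For each $k\ge2$ there are constants $\nu_*(k)$ and $A_k$ with the following property. Suppose that $C$ has a corner $\mu_0$ of order $k$ and that $p(n-1)\ge\nu_*(k)$. Then $\kappa(K)>0$ and, for every $m\ge1$,*
$$\lim_{\sigma\to0}R_{KL}(\mu_0,\sigma;\hat q^U)=R_0+\frac{\kappa(K)}4\Big(\frac1{\nu_n}-\frac1{\nu_N}\Big)(1+r),\qquad|r|\le\frac{A_k}{\sqrt{\nu_n}}\le\frac12. \tag{3.4}$$
*In particular, $\hat q^U$ is not minimax. If $C$ is a cone with apex $\mu_0$, the risk takes this value for every $\sigma$.*

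**Proof.** As $\sigma\downarrow0$, both sets in (2.1) increase to the tangent cone, up to a null set. The $k$-dimensional marginal of $t$ has the same form as $t$, with $d=k$. By monotone convergence, the limiting excess risk is
$$\Lambda(\varepsilon_n,K)-\Lambda(\varepsilon_N,K).$$
Let $H$ be a supporting half-space of $K$ at $0$. By (2.6), $D(K,H)\le A\beta(K)$. Then (2.2), (2.4) and Lemmas 3.1 and 3.2 give
$$|\Lambda'(\varepsilon,K)-\kappa(K)/4|\le A\sqrt\varepsilon\,\kappa(K).$$
Integrate over $[\varepsilon_N,\varepsilon_n]$. ■

**Example 3.1** (polyhedra) A slab is the region between two parallel hyperplanes. A polyhedron that is neither a half-space nor a slab has a face of dimension $p-2$, and hence a corner of order two. So $\hat q^U$ is not minimax whenever $p(n-1)\ge\nu_*(2)$. This covers all but finitely many pairs $(p,n)$, for all such polyhedra at once. It applies to the positive orthant for $p\ge2$, and to the simple and tree orders for $p\ge3$.

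### 3.2 Many ordered means

For fixed $p$, the excess in (3.4) is small. It becomes a fixed fraction of the minimax risk when there are many means and few replicates. Let $\mathrm{pr}_C$ denote projection onto $C$, and put $\ell_j=(j-1)\log\{j/(j-1)\}$, which is strictly increasing in $j$.

**Theorem 3.2** *Fix $n\ge2$ and $m\ge1$. Let $C=C_p\subset\mathbb R^p$ be cones with apex $0$ such that $E|\mathrm{pr}_{C}Z|^2=o(p)$. Then*
$$\lim_{p\to\infty}\frac{R_{KL}(0,\sigma;\hat q^U)}{R_0}=1+\frac{\ell_N-\ell_n}{\log(N/n)}>1 .$$

**Proof.** Let $S,S'$ be independent $\chi_{\nu_n}$ variables, and put $b=Z/(S^2+|Z|^2)^{1/2}$. We have $\Pi_n=E_{S'}\,g(ZS'/S)$. Inserting (3.3) and rescaling $S'$ gives
$$\Pi_n=g(0)\,(1-|b|^2)^{\nu_n/2}\,E_{S',W}\,e^{S'\langle b,W\rangle}.$$

The expected logarithm of the last factor is nonnegative, by Jensen's inequality and $Eb=0$. For an upper bound, put $\tau=|\mathrm{pr}_Cb|$. Then $S'\langle b,W\rangle\le\tau(S'^2+|W|^2)/2$, so the expected logarithm is at most
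$$-\frac{np}2E\log(1-\tau)\le np\,E\frac\tau{1-|b|^2}.$$
Here $E\tau^2=E|\mathrm{pr}_CZ|^2/(np)\to0$ and $1-|b|^2\sim\mathrm{Beta}(\nu_n/2,p/2)$. The bound is therefore $o(p)$, by the Cauchy-Schwarz inequality. It follows that $E\log\Pi_n=\log g(0)-p\ell_n/2+o(p)$. The same holds with $N$ in place of $n$, so $-\Delta=p(\ell_N-\ell_n)/2+o(p)$.

Finally, $R_0$ is the increase, from $n$ to $N$ observations, in the expected log posterior density of $(\mu,\log\sigma)$ at the true value. With $j$ observations, that expectation is $(p/2)\log\{j/(2\pi e\sigma^2)\}$ minus the entropy of $\log\chi_{\nu_j}$. Hence $R_0=(p/2)\log(N/n)+O(1)$. ■

**Example 3.2** (simple order) For $\mu_1\le\dots\le\mu_p$ one has $E|\mathrm{pr}_CZ|^2=\sum_{j\le p}1/j$ (Amelunxen et al., 2014). With two replicates per group and one more to be predicted, the limiting ratio is $3-\log2/\log(3/2)\approx1.29$. With known variance, the ratio at the apex is exactly one.

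### 3.3 Lower bounds on both parameters

A corner can also be formed by the mean and the scale together. The next constraint is a case of restriction (4.1) of Kubokawa et al. (2013), for which they proved that $\hat q^{BI}$ is minimax.

**Theorem 3.3** *Let $p=1$, and let the constraint be $\mu\ge a_0$, $\sigma\ge b_0$, where $a_0$ is finite and $b_0>0$. For all $n\ge2$ and $m\ge1$, the predictive density of the right Haar prior truncated to this set has risk greater than $R_0$ at $(a_0,b_0)$.*

**Proof.** The risk difference is again $E\log\Pi_N-E\log\Pi_n$, where $\Pi_j$ is now the posterior probability of the present constraint. At $(a_0,b_0)$,
$$\Pi_n=E_{S'}\big[1_{\{S'\le S\}}\Phi(ZS'/S)\big],$$
with $S,S'$ independent $\chi_{n-1}$ variables. Let $G_n$ be their distribution function, put $U=G_n(S)$, and define
$$\rho_n(w)=\frac{G_n^{-1}(wU)}{G_n^{-1}(U)},\qquad f_n(z)=\int_0^1\Phi(z\rho_n(w))\,dw .$$
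Then $\Pi_n=Uf_n(Z)$, where $U$ is uniform and independent of $Z$. Since $f_n(-z)=1-f_n(z)$,
$$E\log\Pi_n=-1+\tfrac12E\log\big[f_n(|Z|)\{1-f_n(|Z|)\}\big].$$
The ratio of a lower to a higher quantile of a gamma law increases strictly with its shape parameter (Saunders and Moran, 1978). So, for fixed $U$ and $z>0$, $f_n(z)$ exceeds $1/2$ and increases strictly with $n$. Thus $E\log\Pi_n$ decreases strictly with $n$. ■

## 4 Improvements on $\hat q^{BI}$

### 4.1 Half-spaces and rounded sets

**Proposition 4.1** *If $C$ is a half-space, then $\hat q^U$ is minimax for all $n\ge2$ and $m\ge1$.*

**Proof.** Consider testing $\mu\notin\operatorname{int}C$ against $\mu\in\operatorname{int}C$. The test that rejects when $\Pi_j>1-\alpha$ is the one-sided $t$ test of level $\alpha$ based on $j$ observations. It is unbiased for $j=n$, and uniformly most powerful unbiased for $j=N$ (Lehmann and Romano, 2005, Chapter 5). So $\Pi_N$ is stochastically at least as large as $\Pi_n$ when $\mu$ is interior to $C$. On the boundary both are uniform. Hence $\Delta\ge0$. ■

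At a boundary point $\theta$ of $C$, the fraction $\Theta_{C-\theta}(r)$ is at most $1/2$. It is constant in $r$ when $C$ is a cone with apex $\theta$. The following condition prevents $C$ from resembling, at any scale, a cone other than a half-space.

**(R)** There is $\eta>0$ such that, for all $\theta\in\partial C$ and $r>0$,
$$1-\frac{\Theta_{C-\theta}(2r)}{\Theta_{C-\theta}(r)}\ \ge\ \eta\Big\{\frac12-\Theta_{C-\theta}(r)\Big\}.$$

**Theorem 4.1** *Assume* **(R)**. *There is $n_0=n_0(p,\eta)$ such that $\hat q^U$ dominates $\hat q^{BI}$ for all $n\ge n_0$ and $m\ge1$. The improvement is strict whenever $\mu$ is interior to $C$.*

**Proof.** Condition (R) is invariant under translation and scaling, so take $\mu=0$ and $\sigma=1$. Since $\Delta=F(N,C)-F(n,C)$, it suffices to show that $F(\cdot,C)$ is nondecreasing on $[n_0,\infty)$, and strictly increasing if $0$ is interior to $C$.

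Fix a real $n\ge n_0$, and put $K=\sqrt n\,C$ and $a=\operatorname{dist}(0,\partial K)$. If $a>L$, Lemma 2.4 with $C_1=\mathbb R^p$ gives strict increase from $n$ onward. So suppose that $a\le L$. Rotate so that $H=\{y_1\ge-a\}$ supports $K$ at $\theta=-ae_1$.

*Step 1: removal of the distant boundary.* Let $K_1$ be the intersection of all half-spaces supporting $K$ at points of $B_L$. Projection onto $K$ maps $B_L$ into itself, so $K_1\cap B_L=K\cap B_L$. Also $K\subset K_1\subset H$. Apply Lemma 2.4 with the fixed set $C_1=K_1/\sqrt n$ to get
$$n\,\partial_nF(n,C)\ge n\,\partial_nF(n,C_1)=\frac12\Gamma(\varepsilon_n,K_1)-\frac n{n-1}\,\varepsilon_n\Lambda'(\varepsilon_n,K_1). \tag{4.1}$$
Put $\omega=1-\Theta_{K_1}(2L)/\Theta_{K_1}(L/2)$. Lemma 2.3 gives $\Gamma(\varepsilon_n,K_1)\ge c(a+\omega)$.

*Step 2: comparison of $K_1$ with $H$.* By monotonicity of volume fractions, the ratio $\Theta_{K-\theta}(r)/\Theta_K(r)$ lies between $(1+a/r)^{-p}$ and $(1+a/r)^p$. Apply (R) at $\theta$ with $r=L/2$. Since $K$ and $K_1$ agree on $B_L$, this yields
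$$1/2-\Theta_K(L/2)\le A_\eta(a+\omega),$$
where $A_\eta$ denotes a constant depending on $p$ and $\eta$. Consequently
$$\frac{\operatorname{vol}((H\setminus K_1)\cap B_{2L})}{\operatorname{vol}B_{2L}}=\Theta_H(2L)-\Theta_{K_1}(2L)\le A_\eta(a+\omega). \tag{4.2}$$

Let $\{\langle y,e\rangle\ge-a'\}$, with $|e|=1$, support $K$ at $y_0\in B_L$. Then $a'\ge a$. The wedge
$$y_0+\{w:\ w_1>0,\ \langle w,e\rangle<0,\ |w|\le L\}$$
lies in $(H\setminus K_1)\cap B_{2L}$ and has volume at least $c|e-e_1|$. By (4.2), $|e-e_1|\le A_\eta(a+\omega)$. Every point of $H\setminus K_1$ violates one such half-space, and so
$$H\setminus K_1\subset\{0\le y_1+a\le A_\eta(a+\omega)|y|\}.$$

*Step 3: conclusion.* By (2.6), $D(K_1,H)\le A_\eta(a+\omega)$. Also $D(\{y_1\ge0\},H)\le Aa$. Two applications of (2.4), together with (2.2), give $|\Lambda'(\varepsilon_n,K_1)|\le A_\eta(a+\omega)$. The right side of (4.1) is therefore at least $(c-A_\eta\varepsilon_n)(a+\omega)$. For large $n_0$ this is nonnegative, and it is positive if $a>0$. ■

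**Example 4.1** (slabs and intervals) For a slab of unit width, the right side in (R) vanishes when $r\le1$. For $r\ge1$ the left side is continuous and positive, and it tends to $1/2$ as $r\to\infty$. So (R) holds with $\eta$ depending only on $p$. For $p=1$, this gives dominance on every compact interval, with one threshold $n_0$ for all intervals.

**Example 4.2** (smooth bodies) Let $C$ be compact, with a $C^2$ boundary of positive mean curvature $\mathcal H$. Uniformly in $\theta\in\partial C$,
$$1/2-\Theta_{C-\theta}(r)=c_p\mathcal H(\theta)\,r+o(r),$$
with $c_p>0$. This gives (R) for small $r$. For $r$ bounded away from zero, the left side of (R) is bounded away from zero. Indeed, it is continuous, it could vanish only if $C$ were locally a cone, and it tends to $1-2^{-p}$ as $r\to\infty$. In particular, Theorem 4.1 applies to balls and ellipsoids.

Combining Theorem 3.1, Proposition 4.1 and Example 4.1 gives the following classification.

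**Corollary 4.1** *There is $n_0(p)$ such that, for all $n\ge n_0(p)$ and $m\ge1$:*

(i) *if $C$ is a polyhedron, $\hat q^U$ is minimax if and only if $C$ is a half-space or a slab;*

(ii) *if $C$ is a cone, $\hat q^U$ is minimax if and only if $C$ is a half-space.*

### 4.2 Arbitrary convex sets

Mixing two minimax densities preserves minimaxity. Here $\hat q^U$ need not be minimax, but the gain from strict concavity of the logarithm can cover its excess risk.

**Theorem 4.2** *There are constants $A_p$ and $n_0(p)$ with the following property. For every $C$, all $n\ge n_0(p)$, all $m\ge1$ and all $\alpha$ with $A_p/n\le\alpha<1$, the density*
$$\hat q_\alpha=(1-\alpha)\hat q^U+\alpha\hat q^{BI}$$
*has risk less than $R_0$ at every point of $C\times(0,\infty)$.*

**Proof.** Put $\zeta=\log(\Pi_N/\Pi_n)$. The convex function $\log\{(1-\alpha)e^x+\alpha\}-(1-\alpha)x$ vanishes at $0$, together with its derivative. Its second derivative is at least $\alpha(1-\alpha)e^{-|x|}$. Hence
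$$R_0-R_{KL}(\mu,\sigma;\hat q_\alpha)\ge(1-\alpha)\Big\{\Delta+\frac\alpha{2e}E\min(\zeta^2,1)\Big\}. \tag{4.3}$$

Let $K=\sqrt n(C-\mu)/\sigma$. By (2.11), we need only consider $\operatorname{dist}(0,\partial K)\le L$. After a rotation, $K\subset\{y_1\ge-L\}$. Put $\tau=m/N$. Monotonicity under dilation and (2.3) give
$$\Delta\ge-A(\varepsilon_n-\varepsilon_N)\ge-A\tau/n .$$
It therefore suffices to prove
$$E\min(\zeta^2,1)\ge c\tau. \tag{4.4}$$

Let $(Z,V)$ and $(Z_N,V_N)$ be the standardized statistics for $n$ and $N$ observations. Let $\bar Y$ be the mean of the future observations, and put $\xi=\sqrt{nm/N}\,(\bar Y-\bar X)/\sigma$. Then
$$Z_N=\frac{Z+\sqrt\tau\,\xi}{\sqrt{1-\tau}},\qquad\nu_NV_N=W+|\xi|^2,$$
where $W\sim\chi^2_{\nu_N-p}$ and $(V,W)$ is independent of $(Z,\xi)$. Moreover $\Pi_N=\Pi(K_N|\varepsilon_N,Z_N,V_N)$, with $K_N=K/\sqrt{1-\tau}$.

**[1] Case of $\tau\le1/2$.** The density of $(Z,\xi)$ is bounded below on bounded sets, uniformly in $\tau$. Consider the event
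$$|Z+(L+4)e_1|\le1,\quad|\xi|\le2,\quad|\xi_1|\ge1,\quad1/2\le W/\nu_N\le3/2 .$$
Changing the sign of $\xi_1$ preserves this event, as well as $\Pi_n$ and $V_N$. It moves $Z_N$ by at least $2\sqrt\tau$ in the direction $\pm e_1$. For $z$ on the segment joining the two positions, $y_1-z_1\ge1$ throughout $K_N$. By Jensen's inequality and Lemma 2.1,
$$\partial_{z_1}\log\Pi(K_N|\varepsilon_N,z,V_N)=(1+p\varepsilon_N)\,M_{K_N}\frac{y_1-z_1}{V_N+\varepsilon_N|y-z|^2}\ge c .$$
So at least one of the two values of $|\zeta|$ is at least $c\sqrt\tau$. This proves (4.4).

**[2] Case of $\tau>1/2$.** Now the density of $(Z,Z_N)$ is uniformly bounded below on bounded sets. For $r\ge2L+2$, consider the event
$$|Z+re_1|\le1,\quad|Z_N|\le1,\quad V,V_N\in[1/2,2].$$
Since $K_N\supset K$, we have $\Pi_N\ge c\operatorname{vol}(K\cap B_1)$ on this event. Also $|y-Z|\ge c(r+|y|)$ for $y\in K$, so (2.7) gives
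$$\Pi_n\le A\int_K(r+|y|)^{-p-2}dy\le\frac Ar\operatorname{vol}(K\cap B_1).$$
Fix $r=r(p)$ so large that $\zeta\ge1$ on the event. Its probability is at least $c$ for $n\ge n_0(p)$, which proves (4.4). ■

## 5 Concluding remarks

With known variance, convexity is enough to make truncation of the flat prior safe. With unknown variance, the shape of the boundary matters. Learning the mean never works against $\hat q^U$, but it contributes nothing at the apex of a cone, where the adverse effect of learning the variance decides the comparison.

Several questions remain open. We have not computed the thresholds in Theorems 3.1, 4.1 and 4.2. In particular, we do not know whether Corollary 4.1 holds for every $n\ge2$. Convex sets that have no corner and fail (R) are not classified here, although Theorem 4.2 applies to them. Finally, we make no claim that $\hat q_\alpha$ is admissible.
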